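# A SINGLE-HYPERPLANE PROOF OF THE DUALITY THEOREM FOR OPTIMAL EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

The duality theorem of optimal design is proved by separating two explicit convex sets of matrices. The setting is that of Pukelsheim and Titterington (1983): an arbitrary information functional, a parameter subsystem of full rank, and a compact convex set of information matrices with a positive definite member. The proof uses no closures, conjugate functions, subgradients or Lagrangians, and does not require an optimal design to exist. Silvey's condition for singular designs and the general Kiefer-Wolfowitz theorem, both for designs under which the subsystem is identifiable, follow by short arguments.

*AMS subject classifications.* 62K05, 90C25.

*Key words and phrases.* Optimal design, duality, separating hyperplane, Loewner ordering, singular information matrix.

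**1. Introduction.** The central result of Pukelsheim and Titterington (1983) is the duality theorem, first obtained by Pukelsheim (1980), which equates the optimal value of a design problem with the minimum of a dual problem. These two papers will be cited as [PT] and [P], respectively.

Three routes to the theorem appear in them. The proof in [P] computes the conjugate of the logarithm of the objective function and applies Fenchel's Duality Theorem. Section 3 of [PT] passes to the closure of the objective function, invokes the subgradient condition for a constrained maximum, and identifies the subgradients by means of the conjugate from [P]. The monograph of Pukelsheim (1993, Theorem 7.12) also proceeds through subgradients. Section 4 of [PT] combines the Strong Lagrangian Principle with a construction of Sibson (1974), under the extra assumption that the polar functional is strictly isotone. Each route calls on a general theorem of convex programming, and then has to evaluate its ingredients for an objective function involving a generalized inverse.

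The present proof avoids both steps. A linear matrix inequality removes the generalized inverse. The definition of the optimal value then says that two convex sets are disjoint, and the normal of a hyperplane between them, suitably scaled, solves the dual problem. Neither concavity nor semicontinuity of the composite objective function has to be established.

The tools are classical. The matrix inequality is the extremal property of the Schur complement, or shorted operator (Anderson, 1971; see also Pukelsheim, 1993, Chapter 3). Such inequalities lead to semidefinite programming duals for $c$-optimality in Sagnol (2011, Section 5), and for semidefinite representable criteria in Papp (2012). The geometric treatment of a single parameter goes back to Elfving (1952), and Pukelsheim (1983) describes information functionals by convex sets. Separation, of course, also underlies the theorems of convex programming just mentioned. The contribution here is the choice of the two sets, which leaves nothing further to compute. We have not found this proof of the general theorem in the literature.

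Section 2 states the problem and proves the matrix inequality, and Section 3 gives the separation argument. Together they contain the whole proof. Sections 4 and 5 deduce the other two theorems of [PT]. Section 5 also answers the question, raised in Section 6 of [PT], of whether the Kiefer-Wolfowitz function can have infimum greater than 1: it cannot.

**2. The optimal design problem and a matrix inequality.** Write $\mathrm{Sym}(k)$, $\mathrm{NND}(k)$ and $\mathrm{PD}(k)$ for the symmetric, non-negative definite and positive definite $k\times k$ matrices. Put $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $A\le B$ mean that $B-A$ is non-negative definite. The problem has three data:

- a compact convex set $\mathscr M\subset \mathrm{NND}(k)$ containing some $M_0\in\mathrm{PD}(k)$;
- a $k\times s$ matrix $K$ of rank $s$;
- an *information functional* $j$ on $\mathrm{NND}(s)$, meaning a non-negative, concave, positively homogeneous function which is positive on $\mathrm{PD}(s)$.

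Such a $j$ satisfies $j(0)=0$. It is isotone, since $0\le C\le D$ gives $j(D)\ge j(C)+j(D-C)\ge j(C)$. Its *polar* is

$$j^0(D)=\inf\{\langle C,D\rangle/j(C): C\in \mathrm{PD}(s)\},\qquad D\in\mathrm{NND}(s).$$

Let $\mathscr A(K)$ consist of the $M\in\mathrm{NND}(k)$ for which $K=MX$ for some $X$. For these $M$ the matrix $K'M^-K=X'MX$ is positive definite and does not depend on the generalized inverse $M^-$. Set $J(M)=(K'M^-K)^{-1}$ on $\mathscr A(K)$, and $J(M)=0$ elsewhere on $\mathrm{NND}(k)$. The *optimal value* is

$$v=\sup_{M\in\mathscr M} j\circ J(M).$$

A matrix $M\in\mathscr M$ attaining it, if there is one, is called *optimal*.

LEMMA 1. *Let $M\in\mathrm{NND}(k)$. Then* (i) *$KJ(M)K'\le M$, and* (ii) *every $C\in\mathrm{PD}(s)$ with $KCK'\le M$ satisfies $C\le J(M)$.*

PROOF. If $KCK'\le M$ with $C\in\mathrm{PD}(s)$, then $Mx=0$ implies $K'x=0$, so that $M\in\mathscr A(K)$. Hence for $M\notin\mathscr A(K)$ part (ii) is vacuous, and (i) reads $0\le M$.

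For $M\in\mathscr A(K)$ write $J=J(M)$ and $L=M^-KJ$. Then $K'L=I_s$, $ML=KJ$ and $L'ML=J$. Thus

$$M-KJK'=(I_k-LK')'M(I_k-LK')\ge 0,$$

and $KCK'\le M$ implies $C=L'KCK'L\le L'ML=J$. ∎

Since $K$ has rank $s$, part (i) shows that $J$ is bounded on $\mathscr M$, say $J(M)\le cI_s$. Therefore $0<j\circ J(M_0)\le v\le c\,j(I_s)<\infty$.

**3. A separation proof of duality.** We quote one fact from convexity (Rockafellar, 1970, Theorem 11.3). If $\mathscr S$ and $\mathscr T$ are non-empty disjoint convex subsets of a finite-dimensional Euclidean space, then there are a vector $N\neq0$ and a real number $\alpha$ such that $\langle S,N\rangle\le\alpha\le\langle T,N\rangle$ for all $S\in\mathscr S$ and $T\in\mathscr T$. Neither set has to be closed.

The following is Theorem 1 of [PT], with $1/0$ read as $+\infty$.

THEOREM 1. *With $\mathscr M$, $K$ and $j$ as in Section 2, put $\mathscr N=\{N\in\mathrm{NND}(k):\langle M,N\rangle\le1 \text{ for all } M\in\mathscr M\}$. Then*

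$$\sup_{M\in\mathscr M} j\circ J(M)=\min_{N\in\mathscr N}1/j^0(K'NK).$$

PROOF. For all $A,N\in\mathrm{NND}(k)$, the definition of $j^0$ and Lemma 1(i) give

$$j\circ J(A)\cdot j^0(K'NK)\le\langle J(A),K'NK\rangle=\langle KJ(A)K',N\rangle\le\langle A,N\rangle. \tag{1}$$

Hence $j^0(K'NK)\le 1/v$ for every $N\in\mathscr N$. To attain equality, consider

$$\mathscr S=\{M-A: M\in\mathscr M,\ A\in\mathrm{NND}(k)\},\qquad \mathscr T=\{KCK': C\in\mathrm{PD}(s),\ j(C)>v\}.$$

Both sets are non-empty and convex. They are disjoint because, by Lemma 1(ii), $KCK'\le M\in\mathscr M$ implies $j(C)\le j\circ J(M)\le v$. So there are a non-zero $N\in\mathrm{Sym}(k)$ and a number $\alpha$ with

$$\langle S,N\rangle\le\alpha\le\langle T,N\rangle\quad\text{for all } S\in\mathscr S,\ T\in\mathscr T.$$

Taking $S=M_0-xx'$, with arbitrarily long vectors $x$, shows that $N\in\mathrm{NND}(k)$. Then $\alpha\ge\langle M_0,N\rangle>0$, and we may rescale so that $\alpha=1$. Since $\mathscr M\subset\mathscr S$, we now have $N\in\mathscr N$.

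For $C\in\mathrm{PD}(s)$ and $t>v$, the matrix $tKCK'/j(C)$ lies in $\mathscr T$, whence $\langle C,K'NK\rangle/j(C)\ge 1/t$. Taking the infimum over $C$ and letting $t\searrow v$ gives $j^0(K'NK)\ge1/v$. ∎

This completes the proof of the duality theorem. The remaining sections apply it.

**4. Optimality of singular information matrices using orthogonal complements.** Let $g=\log\circ j\circ J$ on $\mathscr A(K)$, and $g=-\infty$ elsewhere on $\mathrm{Sym}(k)$. For a function $f$ on $\mathrm{Sym}(k)$, the set $\partial f(M)$ of *subgradients* at $M$ consists of the $B\in\mathrm{Sym}(k)$ with

$$f(A)\le f(M)+\langle A-M,B\rangle\quad\text{for all } A\in\mathrm{Sym}(k). \tag{2}$$

Only this definition will be used. Call $N\in\mathscr N$ *dual optimal* if $j^0(K'NK)=1/v$. Theorem 1 says that such matrices exist.

LEMMA 2. *Let $N$ be dual optimal, and let $A_0\in\mathrm{NND}(k)$ satisfy $j\circ J(A_0)=v$ and $\langle A_0,N\rangle\le1$. Then $\langle A_0,N\rangle=1$ and $N\in\partial g(A_0)$.*

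PROOF. By (1), $j\circ J(A)\le v\langle A,N\rangle$ for all $A\in\mathrm{NND}(k)$. At $A=A_0$ this forces $\langle A_0,N\rangle=1$. For $A\in\mathscr A(K)$, the inequality $\log t\le t-1$ then gives

$$g(A)\le\log v+\langle A,N\rangle-1=g(A_0)+\langle A-A_0,N\rangle.$$

For all other $A$ the left side is $-\infty$. ∎

For singular $M\in\mathscr A(K)$, let $\mathscr H(M)$ be the set of matrices whose columns form a basis of a complement of the range of $M$ in $R^k$. For non-singular $M$ let $\mathscr H(M)=\{0\}$. Given $H\in\mathscr H(M)$, let $P_H$ be the projector onto the range of $M$ along the range of $H$. Then $P_HK=K$ and $P_H(M+HH')P_H'=M$. Consequently $KCK'\le M+HH'$ holds if and only if $KCK'\le M$, and Lemma 1 yields

$$J(M+HH')=J(M). \tag{3}$$

The next result is Theorem 2 of [PT], which settled a conjecture of Silvey (1978). As in [P] and [PT], the idea is to shrink a dual solution until it annihilates some $H$. Here a projection does this directly.

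THEOREM 2. *A matrix $M\in\mathscr M\cap\mathscr A(K)$ is optimal if and only if, for some $H\in\mathscr H(M)$ and some $B\in\partial g(M+HH')$,*

$$\langle A,B\rangle\le\langle M+HH',B\rangle\quad\text{for all } A\in\mathscr M.$$

PROOF. If the condition holds, then (2) and (3) give $g(A)\le g(M+HH')=g(M)$ for all $A\in\mathscr M$.

Conversely, let $M$ be optimal and $N$ dual optimal. There is an $H\in\mathscr H(M)$ with $MNH=0$. For non-singular $M$ it is $H=0$. Otherwise take any $H_0\in\mathscr H(M)$ and put $H=H_0-MZ$, where $Z$ solves $MNMZ=MNH_0$. These equations are consistent, being the normal equations for regressing $N^{1/2}H_0$ on $N^{1/2}M$.

With $P=P_H$ we have $P'N(I_k-P)=0$, and so

$$N=P'NP+(I_k-P)'N(I_k-P).$$

Thus $B=P'NP$ satisfies $0\le B\le N$ and $K'BK=K'NK$, which makes it dual optimal. Also $BH=0$, so that $\langle M+HH',B\rangle=\langle M,B\rangle\le 1$. By (3), Lemma 2 applies to $B$ and $A_0=M+HH'$. It gives $B\in\partial g(M+HH')$ and $\langle M+HH',B\rangle=1\ge\langle A,B\rangle$ for all $A\in\mathscr M$. ∎

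**5. Kiefer-Wolfowitz equivalence with and without closure.** Lemma 1 shows that $J$, and hence $g$, is isotone. Therefore the closure

$$(\operatorname{cl}g)(A)=\lim_{\varepsilon\searrow0}g(A+\varepsilon I_k)$$

exists, satisfies $\operatorname{cl}g\ge g$, and has the same affine majorants as $g$. For $f=g$ or $f=\operatorname{cl}g$ define

$$d_f(M)=\inf_{B\in\partial f(M)}\ \max_{A\in\mathscr M}\langle A,B\rangle,$$

an empty infimum being $+\infty$.

If $M\in\mathscr A(K)$ and $K=MX$, then $K'(M+\varepsilon I_k)^{-1}K=X'M(M+\varepsilon I_k)^{-1}MX$ tends to $X'MX$ as $\varepsilon\searrow0$. The concave function $j$ is continuous on the open set $\mathrm{PD}(s)$. It follows that

$$(\operatorname{cl}g)(M)=g(M)\quad\text{and}\quad d_{\operatorname{cl}g}(M)=d_g(M),\qquad M\in\mathscr A(K). \tag{4}$$

Section 6 of [PT] leaves open whether $\inf_{\mathscr M}d_g$ can exceed 1 when no optimal matrix exists. We exclude this by the standard device of mixing with a non-singular design; for related regularizations see Pázman (1978) and Atwood (1980).

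LEMMA 3. (i) *$d_g(M)\ge v/j\circ J(M)$ for $M\in\mathscr M\cap\mathscr A(K)$.* (ii) *Both $d_g$ and $d_{\operatorname{cl}g}$ have infimum 1 over $\mathscr M$.*

PROOF. Let $f$ be $g$ or $\operatorname{cl}g$, so that $f(tA)=f(A)+\log t$ for $t>0$. Let $M\in\mathscr M$ and $B\in\partial f(M)$. Taking $A=I_k$ in (2) shows that $f(M)$ is finite. Taking $A=tM$ gives $\log t\le(t-1)\langle M,B\rangle$ for all $t>0$, whence $\langle M,B\rangle=1$. Thus $d=\max_{A\in\mathscr M}\langle A,B\rangle\ge1$, and so $d_f\ge1$ on $\mathscr M$. Moreover, for $A\in\mathscr M$,

$$f(A)-\log d=f(A/d)\le f(M)+\langle A,B\rangle/d-1\le f(M).$$

With $f=g$ this proves (i), which is the efficiency bound (10) of [PT].

For $0<\varepsilon<1$, the set $\mathscr M_\varepsilon=(1-\varepsilon)\mathscr M+\varepsilon M_0$ is a compact convex subset of $\mathscr M\cap\mathrm{PD}(k)$. On it $j\circ J$ is continuous, and so has a maximizer $M_\varepsilon$. Theorem 1 and Lemma 2, applied to $\mathscr M_\varepsilon$, provide a non-negative definite $B\in\partial g(M_\varepsilon)$ with

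$$(1-\varepsilon)\langle A,B\rangle\le\langle(1-\varepsilon)A+\varepsilon M_0,B\rangle\le1\quad\text{for all }A\in\mathscr M.$$

By (4), $d_{\operatorname{cl}g}(M_\varepsilon)=d_g(M_\varepsilon)\le1/(1-\varepsilon)$. Letting $\varepsilon\searrow0$ proves (ii). ∎

We obtain Theorem 3 of [PT], with the additional statement (d).

THEOREM 3. *For $M\in\mathscr M\cap\mathscr A(K)$, each of the following implies the others:*

(a) *$M$ is optimal;*

(b) *$d_{\operatorname{cl}g}(M)\le d_{\operatorname{cl}g}(A)$ for all $A\in\mathscr M$;*

(c) *$d_g(M)=1$;*

(d) *$d_g(M)\le d_g(A)$ for all $A\in\mathscr M$.*

PROOF. Statements (b), (c) and (d) are equivalent by (4) and Lemma 3(ii). Lemma 3(i) shows that (c) implies (a). If (a) holds, then by Lemma 2 a dual optimal matrix lies in $\partial g(M)$. Hence $d_g(M)\le1$, and Lemma 3(ii) gives (c). ∎

## REFERENCES

ANDERSON, W. N., JR. (1971). Shorted operators. *SIAM J. Appl. Math.* **20** 520–525.

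ATWOOD, C. L. (1980). Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *Ann. Statist.* **8** 894–912.

ELFVING, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

PAPP, D. (2012). Optimal designs for rational function regression. *J. Amer. Statist. Assoc.* **107** 400–411. arXiv:1009.1444.

PÁZMAN, A. (1978). Computation of the optimum designs under singular information matrices. *Ann. Statist.* **6** 465–467.

PUKELSHEIM, F. (1980). On linear regression designs which maximize information. *J. Statist. Plann. Inference* **4** 339–364.

PUKELSHEIM, F. (1983). On information functions and their polars. *J. Optim. Theory Appl.* **41** 533–546.

PUKELSHEIM, F. (1993). *Optimal Design of Experiments.* Wiley, New York. Reprinted by SIAM, Philadelphia, 2006.

PUKELSHEIM, F. and TITTERINGTON, D. M. (1983). General differential and Lagrangian theory for optimal experimental design. *Ann. Statist.* **11** 1060–1068.

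ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton University Press.

SAGNOL, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J. Statist. Plann. Inference* **141** 1684–1708. arXiv:0912.5467.

SIBSON, R. (1974). $D_A$-optimality and duality. *Colloq. Math. Soc. János Bolyai* **9** 677–692.

SILVEY, S. D. (1978). Optimal design measures with singular information matrices. *Biometrika* **65** 553–559.
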